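# The price of eager reference governors in online constrained control of nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an online convex optimization algorithm controls a constrained nonlinear system through a reference governor, the closed-loop regret exceeds the algorithm's regret by at most a coefficient times the algorithm's path length. This paper determines the worst-case value of this coefficient up to absolute factors. We consider prestabilized systems that start at rest, have Lipschitz constant $\ell\ge2$, converge like $c\lambda^t$ under constant references, and have a convex reference set of diameter at most $D$ and a safety margin $\delta\le D/8$. For the class of governors introduced by Nonhoff, Köhler and Müller, the optimal coefficient has order $\Gamma_\ell D/\delta$. Here $\Gamma_\ell\ge\ell^{N-1}$ is explicit, and the settling time $N$ is the first time with $c\lambda^N<1$. A lazy governor, which declines some safe updates, removes this exponential factor, and we prove that its coefficient is minimax optimal up to an absolute factor. Finally, for $\ell>2$, the exponential loss persists for uniformly smooth $N$-step deadbeat systems with bounded overshoot in every dimension $n\ge2$. In this class, the worst-case coefficient of the scalar governor grows like $\ell^{\theta_nN}$, where $1-\theta_n\sim1/n$.

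## 1 Introduction

Online convex optimization (OCO) provides methods for operating a system whose cost functions change over time and become known only after each decision. If the system has dynamics and hard constraints, the setpoints proposed by an OCO algorithm can be unsafe during transients. A reference governor (RG) [2] resolves this by modifying the setpoint before it reaches a stabilizing controller.

Nonhoff, Köhler and Müller [1] analyzed this architecture for nonlinear systems. They introduced an axiomatic class of RGs, designed to cover the standard schemes, and proved that every member satisfies
$$\mathcal R_T\le c_0+\mathcal R_T^{\rm OCO}+c_{\rm PL}\mathcal R_T^{\rm PL}.\tag{1}$$
Here $\mathcal R_T$ is the dynamic regret of the closed loop, and $\mathcal R_T^{\rm OCO}$ and $\mathcal R_T^{\rm PL}$ are the regret and the path length of the OCO algorithm. The coefficient $c_{\rm PL}$ thus carries the cost of the dynamics and the constraints. The value obtained in [1] involves the Lipschitz constant of a converse Lyapunov function twice, once explicitly and once through the progress rate of the RG. That constant is exponential in the settling time of the system.

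Related upper bounds are available for linear systems [3], recently also with disturbances [4]. Lower bounds that are linear in the variation of the optimal steady states are known for linear systems [5]. Furthermore, the convergence theory of nonlinear RGs shows that constant references are reached in finite time [6–8]. To our knowledge, no previous result decides whether the exponential factor in (1) is caused by the proof, by the governor, or by the control problem.

In this work, we show that it is caused by the governor. Every RG in the class of [1] is *eager*: it applies the desired reference whenever this is safe, and otherwise moves at least as far as the nearest boundary of the safe set. We treat the stabilizing feedback as given and take the worst case over Lipschitz, exponentially stable systems with a convex reference set (Section 2). Our contributions are as follows.

1. We determine the optimal coefficient of eager RGs within a factor of 20 (Theorem 1). It is exponential in the settling time, already for scalar systems without overshoot. An exponential factor remains for every safe set and every OCO algorithm with a fixed $Q$-linear convergence rate (Proposition 1).
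2. We determine the optimal coefficient of arbitrary governors within an absolute factor (Theorem 2). For a fixed overshoot constant $c>1$, it is linear in the settling time. It is attained by a lazy RG that needs no online optimization.
3. For uniformly smooth deadbeat systems with bounded overshoot and $\ell>2$, we bound the exponent of the loss in each dimension $n\ge2$ between $1-1/n$ and $1-1/(n+\sqrt{8n}+3)$ (Theorem 3).

Several ingredients are borrowed. The upper bound in Theorem 1 uses the finite-step comparison argument familiar from input-to-state stability, compare [9,10]. Holding the reference and rejecting updates are established devices for ensuring convergence of RGs [6–8]. In particular, [8] takes a step of fixed size when the state is near equilibrium. Relative thresholds are standard in event-triggered control [11], and batching is used in online control [12]. Our examples draw on the bottlenecks of intermittent maps [13] and on canards [14]. Lemma 3 is a finite-time shadowing result in the spirit of [15], and its proof uses a determinant argument known from linear bandits [16].

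**Notation.** The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and $\preceq$ is the semidefinite order. We let $[y]_+=\max\{y,0\}$ and $\mathbf 1=(1,\dots,1)$. The $k$-th iterate of a map $\phi$ is $\phi^k$.

**Organization.** Section 2 defines the system class and the coefficient, and Section 3 describes the governors. The results are stated in Section 4 and evaluated numerically in Section 5. Section 6 discusses limitations. The appendices contain the proofs.

## 2 Problem setup

We consider a prestabilized system with constraints,
$$x_{t+1}=f(x_t,v_t),\qquad (x_t,v_t)\in\mathcal Z\subseteq\mathcal X\times\mathcal V,\tag{2}$$
where $\mathcal X\subseteq\mathbb R^n$ and $\mathcal V\subseteq\mathbb R^o$. The solution from $x$ under the constant reference $v$ is $\Phi(x,v,t)$. Throughout, $\ell\ge2$, $c\ge1$, $\lambda\in(0,1)$, $\delta>0$ and $D\ge8\delta$.

**Assumption 1.** The set $\mathcal V$ is compact and convex, with diameter at most $D$. There is a 1-Lipschitz map $h:\mathcal V\to\mathcal X$ with $f(h(v),v)=h(v)$. On $\mathcal X\times\mathcal V$,
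$$\|f(x,v)-f(\tilde x,\tilde v)\|\le\ell\big(\|x-\tilde x\|+\|v-\tilde v\|\big).$$

**Assumption 2.** For all $x\in\mathcal X$, $v\in\mathcal V$ and $t\ge0$, we have $\|\Phi(x,v,t)-h(v)\|\le c\lambda^t\|x-h(v)\|$.

**Assumption 3.** A closed safe set $\mathcal O\subseteq\mathcal Z$ is given. It is invariant under $(x,v)\mapsto(f(x,v),v)$ and contains all pairs with $v\in\mathcal V$ and $\|x-h(v)\|\le\delta$.

**Assumption 4.** The costs satisfy $|L_t(x,v)-L_t(\tilde x,\tilde v)|\le\|x-\tilde x\|+\|v-\tilde v\|$ on $\mathcal Z$.

Let $\mathcal P$ be the class of systems, of any dimension, that satisfy Assumptions 1–3. Up to scaling of references and costs, this is the setting of [1], with convexity of $\mathcal V$ and closedness and invariance of $\mathcal O$ added. All systems constructed below satisfy the system assumptions of [1] with the feedback $g(x,v)=v$.

At time $t$, an OCO algorithm proposes $r_t\in\mathcal V$. A *governor* then selects $v_t$ from current and past states and references such that (2) holds. Afterwards $L_t$ is revealed to the OCO algorithm. Both components are deterministic, and the system starts at rest, i.e., $v_0=r_0$ and $x_0=h(r_0)$. With $L^{\rm s}_t(v)=L_t(h(v),v)$ and $\eta_t\in\arg\min_{\mathcal V}L^{\rm s}_t$, let
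$$\mathcal R_T=\sum_{t=0}^T\big(L_t(x_t,v_t)-L^{\rm s}_t(\eta_t)\big),\qquad \mathcal R^{\rm OCO}_T=\sum_{t=0}^T\big(L^{\rm s}_t(r_t)-L^{\rm s}_t(\eta_t)\big),$$
$$\mathcal R^{\rm PL}_T=\sum_{t=1}^T\|r_t-r_{t-1}\|,\qquad P_T=\sum_{t=1}^T\|\eta_t-\eta_{t-1}\|.$$

**Definition 1.** The *coefficient* of a governor on a system is the smallest $\gamma\in[0,\infty]$ such that $\mathcal R_T\le\mathcal R_T^{\rm OCO}+\gamma\mathcal R_T^{\rm PL}$ for all $T$, all reference sequences, and all costs satisfying Assumption 4.

Equivalently, $\gamma$ is the smallest constant with
$$J_T:=\sum_{t=0}^T\big(\|x_t-h(r_t)\|+\|v_t-r_t\|\big)\le\gamma\,\mathcal R_T^{\rm PL}.\tag{3}$$
Indeed, $\mathcal R_T-\mathcal R_T^{\rm OCO}\le J_T$, with equality for $L_t(x,v)=\|x-h(r_t)\|+\|v-r_t\|$. For these costs the constant $c_0$ of [1] vanishes, so lower bounds on $\gamma$ apply to $c_{\rm PL}$ in (1).

## 3 Eager and lazy reference governors

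### 3.1 Eager governors

Let $\bar\nu_t$ be the largest radius such that $(x_t,v)\in\mathcal O$ for all $v\in\mathcal V$ with $\|v-v_{t-1}\|\le\bar\nu_t$.

**Definition 2.** A governor is *eager* if $(x_t,v_t)\in\mathcal O$ at all times and, for $t\ge1$,

- (E1) $v_t=r_t$ whenever $(x_t,r_t)\in\mathcal O$;
- (E2) otherwise, $\|v_t-v_{t-1}\|\ge\bar\nu_t$ and $\|r_t-v_t\|\le\|r_t-v_{t-1}\|$.

Every RG that satisfies [1, Assumption 5] is eager. One member of that class is the *scalar RG*. Among the points $v$ of the segment $[v_{t-1},r_t]$ with $(x_t,v)\in\mathcal O$, it selects the one closest to $r_t$.

### 3.2 The lazy governor

The following governor moves only if its step is at least as large as the remaining tracking error.

> **Algorithm 1: The lazy RG.** For $t\ge1$:
>
> [S1] Compute $\Delta_t=\min\{\|r_t-v_{t-1}\|,\delta/2\}$.
>
> [S2] If $\|x_t-h(v_{t-1})\|\le\Delta_t$, let $v_t$ be the point of $[v_{t-1},r_t]$ at distance $\Delta_t$ from $v_{t-1}$.
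>
> [S3] Otherwise, let $v_t=v_{t-1}$.

Algorithm 1 uses only $h$ and $\delta$. It does not require knowledge of $f$, $\ell$, $c$ or $\lambda$.

## 4 Regret analysis

Our bounds are expressed in terms of
$$\Gamma_a=\min_{k:\,c\lambda^k<1}\frac{1+a+\dots+a^{k-1}}{1-c\lambda^k}\quad(a\ge1),\qquad G=\sum_{j\ge0}\min\{\ell^j,c\lambda^j\}.$$
With the settling time $N=\min\{k:c\lambda^k<1\}$, we have
$$\ell^{N-1}\le\Gamma_\ell\le\frac{\ell^{N+1}}{1-\lambda},\qquad \frac1{1-\lambda}\le\Gamma_1\le2+\frac{2\ln(2c)}{1-\lambda},\qquad G\le\frac c{1-\lambda}.\tag{4}$$
The upper bounds on $\Gamma_\ell$ and $\Gamma_1$ follow by taking $k=N+1$ and the first $k$ with $c\lambda^k\le1/2$, respectively. The lower bound on $\Gamma_1$ follows from $1-c\lambda^k\le k(1-\lambda)$.

We write $e_t=x_t-h(v_t)$, $d_t=\|r_t-v_t\|$ and $\alpha_t=\|v_t-v_{t-1}\|$. The first lemma reduces the analysis of the scalar RG to its tracking error.

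**Lemma 1.** *Suppose Assumptions 1 and 3 hold. The scalar RG and the lazy RG satisfy $\sum_{t=1}^T\alpha_t\le\mathcal R_T^{\rm PL}$. The scalar RG also satisfies $J_T\le(1+2D/\delta)\sum_{t=0}^T\|e_t\|$.*

The second lemma provides error dynamics that obey Assumption 2, although they barely contract at certain points.

**Lemma 2.** *For $a\ge1$, the map $\phi_a(y)=\big[1-\Gamma_a^{-1}-a[1-y]_+\big]_+$ satisfies $|\phi_a^k(y)|\le c\lambda^k|y|$ for all $y\in\mathbb R$ and $k\ge0$. For some $b\in(0,1/2)$, the same bound holds for*
$$\phi(y)=\sup_{j\ge0}b^j\phi_\ell(b^{-j}y).$$
*The map $\phi$ is nondecreasing and $\ell$-Lipschitz, takes values in $[0,1-\Gamma_\ell^{-1}]$, and satisfies $\phi(b^j)=(1-\Gamma_\ell^{-1})b^j$ for all integers $j\ge0$.*

Consider now $\mathcal X=\mathbb R$, $\mathcal V=[0,D]$, $h(v)=v$ and
$$f(x,v)=v-\delta\,\phi\Big(\frac{v-x}{\delta}\Big),\qquad \mathcal Z=\mathcal O=\{(x,v):v\in\mathcal V,\ |v-x|\le\delta\}.\tag{5}$$
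The slopes of $f$ lie in $[0,\ell]$ with respect to $x$ and in $[1-\ell,1]$ with respect to $v$. Hence (5) belongs to $\mathcal P$, and its safe set is the maximal admissible set.

**Theorem 1.**

*(i) On every system in $\mathcal P$, the scalar RG has $\gamma\le5\,\Gamma_\ell D/\delta$.*

*(ii) On system (5), every eager RG has $\gamma\ge\frac14\Gamma_\ell D/\delta$.*

The lower bound needs only one step change of the reference. Under a constant reference, an error of size $\delta$ first shrinks by $\delta/\Gamma_\ell$, and this decrement then grows geometrically with ratio $\ell$. An eager RG immediately uses the first decrement to advance the reference. This restores the error to $\delta$, so the geometric growth never starts.

Next, we show that the loss also occurs in the regret of the $Q$-linearly convergent algorithms treated in [1]. We use the convex costs
$$L_t(x,v)=\tfrac12|x-v|+\frac{(v-\eta_t)^2}{4D},\qquad\eta_t\in[0,D].\tag{6}$$
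They satisfy Assumption 4, and their steady-state costs are smooth and strongly convex.

**Proposition 1.** *Consider system (5), an eager RG, and $r_0=\eta_0=0$. Suppose that the OCO algorithm satisfies $|r_{t+1}-\eta_t|\le\kappa|r_t-\eta_t|$ for the costs (6), where $\kappa\in[0,1)$.*

*(i) If $\kappa\le1-4\delta/D$, there are costs (6) and horizons $T$ with arbitrarily large $P_T$ such that $\mathcal R_T\ge\frac{\Gamma_\ell D}{128\,\delta}P_T$.*

*(ii) Let $\kappa$ be arbitrary, and replace $\mathcal O$ by any set satisfying Assumption 3 with any positive margin. Then there are costs (6) and a horizon $T$ with $P_T\ge D/2$ and $\mathcal R_T\ge\frac15(1-\kappa)\Gamma_\ell P_T$. For online gradient descent with any constant step size in $(0,2D]$, the factor $1-\kappa$ can be omitted.*

Thus, neither a smaller safe set nor a smaller gradient step removes the factor $\Gamma_\ell$. The next result shows that the lazy RG does.

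**Theorem 2.**

*(i) On every system in $\mathcal P$, the lazy RG satisfies the constraints and has $\gamma\le9\,(G+\Gamma_1D/\delta)$.*

*(ii) There is a system in $\mathcal P$ on which every governor has $\gamma\ge\frac1{12}(G+\Gamma_1D/\delta)$. This holds even if the governor knows all future references.*

For fixed $\ell$, $c>1$ and $D/\delta$, and $\lambda\to1$, the minimax coefficient is therefore of order $N$, whereas that of eager RGs is at least $\ell^{N-1}$. For $c=1$, we have $\Gamma_\ell=\Gamma_1$ and there is no gap.

**Remark 1.** (Consequences for the lazy RG) Suppose $r_0=\eta_0$ and $\|r_{t+1}-\eta_t\|\le\kappa\|r_t-\eta_t\|$. Then $\sum_{t=0}^T\|r_t-\eta_t\|\le P_T/(1-\kappa)$, and both $\mathcal R_T^{\rm OCO}$ and $\mathcal R_T^{\rm PL}$ are at most twice this sum. Hence the lazy RG achieves
$$\mathcal R_T\le\frac{20}{1-\kappa}\Big(G+\Gamma_1\frac D\delta\Big)P_T.$$
Moreover, if $G$ is replaced by $c/(1-\lambda)$, the proof of Theorem 2(i) does not use continuity of $f$.

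System (5) has kinks, which raises the question of whether smoothness protects eager RGs. To answer it, we bound the curvature independently of the settling time. In the rest of this section, $N$ denotes a deadbeat time.

**Definition 3.** For $B\ge8$, a system is *$(B,N)$-smooth* if

- Assumptions 1 and 3 hold with $\mathcal X=\mathbb R^n$, $\delta=1$ and $D=B$, and $\|x-h(v)\|\le B$ on $\mathcal O$;
- each map $f(\cdot,v)$ has a $B$-Lipschitz Jacobian;
- $\|\Phi(x,v,t)-h(v)\|\le B\|x-h(v)\|$ and $\Phi(x,v,N)=h(v)$ for all $x,v,t$.

Such systems satisfy Assumption 2 for any $\lambda$, with $c=B\lambda^{-N}$. Smoothness is useful because it permits a better choice of the comparison trajectory.

**Lemma 3.** *Let $F:\mathbb R^n\to\mathbb R^n$ be $\ell$-Lipschitz with a $B$-Lipschitz Jacobian. Let $n_*=n+\sqrt{8n}+3$ and $g=\lfloor N/n_*\rfloor$. Suppose that $x_{j+1}=F(x_j)+w_j$ and $\|w_j\|\le W\le\ell^{g-N}$ for $0\le j<2N-g$. Then there are an integer $s\in[0,N-g]$ and a point $\tilde x$ with*
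$$\|F^N(\tilde x)-x_{s+N}\|\le(4+5B)\,\ell^{N-g}W.$$

**Theorem 3.** *Let $\ell>2$ and $n\ge2$.*

*(i) For every $\theta<1-1/n$ there is $B$ with the following property. For all large $N$, there is an $n$-dimensional $(B,N)$-smooth system with $C^\infty$ dynamics, a scalar reference and $\mathcal O=\mathcal Z$, on which every eager RG has $\gamma\ge\ell^{\theta N}$.*

*(ii) On every $n$-dimensional $(B,N)$-smooth system, the scalar RG has $\gamma\le CN\ell^{(1-1/n_*)N}$, where $C$ depends only on $B$ and $\ell$.*

Let $\gamma_n(B,N)$ be the worst-case coefficient of the scalar RG in this class, and let $\theta_n=\sup_B\limsup_{N}N^{-1}\log_\ell\gamma_n(B,N)$. Theorem 3 gives
$$1-\frac1n\le\theta_n\le1-\frac1{n+\sqrt{8n}+3}.$$
Smoothness therefore reduces the exponent by a fraction that is asymptotically exactly $1/n$. On the same systems, the proof of Theorem 2(i) gives a coefficient $O(BN)$ for the lazy RG.

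## 5 Numerical example

We evaluate the above formulas for system (5) with $\ell=c=2$ and a step of the reference from $0$ to $D$. Until it approaches the target, an eager RG advances by exactly $\delta/\Gamma_\ell$ per step (Appendix C). The lazy RG advances by $\delta/2$ at least once every $M=\min\{k:c\lambda^k\le1/2\}$ steps. Table 1 compares the two.

*Table 1. Time steps needed per advance of the applied reference by $\delta$.*

| $\lambda$ | Settling time $N$ | Any eager RG ($\Gamma_\ell$) | Lazy RG (at most $2M$) |
|---|---|---|---|
| 0.90 | 7 | $1.8\cdot10^3$ | 28 |
| 0.95 | 14 | $4.5\cdot10^5$ | 56 |
| 0.98 | 35 | $2.0\cdot10^{12}$ | 138 |

## 6 Conclusion

We determined how far the coefficient in (1) can be improved over the class $\mathcal P$. Within the governor class of [1], it can be reduced to order $\Gamma_\ell D/\delta$ and no further. Among all governors, the optimal order is $G+\Gamma_1D/\delta$, and a lazy RG attains it.

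These are worst-case statements for a given stabilizing feedback, and eager RGs may well be faster on a particular system. The exact value of $\theta_n$ for fixed $n$ remains open, as does the optimal coefficient in the presence of disturbances.

## Appendices

### A Proof of Lemma 1

Both governors choose $v_t\in[v_{t-1},r_t]$. Hence
$$\alpha_t+d_t=\|r_t-v_{t-1}\|\le d_{t-1}+\|r_t-r_{t-1}\|.$$
Summing and using $d_0=0$ proves the first claim. Since $h$ is 1-Lipschitz, every governor satisfies
$$J_T\le\sum_{t=0}^T(\|e_t\|+2d_t).\tag{7}$$
For the scalar RG, $d_t>0$ implies $\|e_t\|\ge\delta$, because otherwise Assumption 3 would allow a longer step. Thus $d_t\le(D/\delta)\|e_t\|$, and (7) gives the second claim. ∎

### B Proof of Lemma 2

Let $\epsilon=1/\Gamma_a$ and $S_k=1+a+\dots+a^{k-1}$. Induction gives $\phi_a^k(1)=[1-\epsilon S_k]_+$, which is at most $c\lambda^k$ by the definition of $\Gamma_a$. The map $\phi_a$ sends $[0,1]$ into itself, is convex and nondecreasing there, and fixes $0$. Its iterates share these properties, so $\phi_a^k(y)\le y\,\phi_a^k(1)$ on $[0,1]$. Since $\phi_a$ is constant on $(-\infty,0]$ and on $[1,\infty)$, the first claim follows.

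Now let $a=\ell$. Choose $K$ with $\epsilon S_K\ge1$, so that $\phi_\ell^K\equiv0$, and set $b=\lambda^{2K}/2$. Monotonicity, the Lipschitz constant and the range of $\phi$ are immediate. Moreover, $\phi(y)\le(1-\epsilon)[y]_+$, and the $j$-th term of the supremum attains this bound at $y=b^j$.

It remains to prove the decay bound, which is trivial for $y\le0$. Since $\phi_\ell$ vanishes on $(-\infty,1/2]$,
$$\phi^k(y)=b\,\phi^k(y/b)\qquad\text{for }0<y\le1/2.\tag{8}$$
It therefore suffices to treat $y>1/2$. From $\phi\le\max\{\phi_\ell,b\}$, $\phi_\ell(b)=0$ and monotonicity, we get
$$\phi^k\le\max\{\phi_\ell^k,b\}.$$
This proves the bound for $k<K$, because $b\le\lambda^ky$. It also gives $\phi^K\le b$, and hence $\phi^{iK}\le b^i$ for all $i\ge1$ by (8). For $iK\le k<(i+1)K$, we conclude that $\phi^k(y)\le b^i\le\lambda^{2iK}/2\le\lambda^ky$. ∎

### C Proof of Theorem 1

(i) Extend the trajectory to negative times by the initial equilibrium. Let $k$ attain the minimum in $\Gamma_\ell$, and let $S_i=1+\dots+\ell^{i-1}$. Both $x_{t+j}$ and $\Phi(x_t,v_t,j)$ lie in $\mathcal X$ by Assumption 3. Their distance $\zeta_j$ satisfies $\zeta_0=0$ and $\zeta_{j+1}\le\ell\zeta_j+\ell\|v_{t+j}-v_t\|$. Assumption 2 and the Lipschitz bound on $h$ then give
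$$\|e_{t+k}\|\le c\lambda^k\|e_t\|+\sum_{j=1}^k\ell^{k-j}\|v_{t+j}-v_t\|.$$
We sum over $t\le T-k$. By Lemma 1, $\sum_t\|v_{t+j}-v_t\|\le j\,\mathcal R_T^{\rm PL}$. Furthermore, $\sum_{j=1}^kj\ell^{k-j}=\sum_{i=1}^kS_i\le2S_k$, because $S_{i+1}\ge2S_i$. Hence
$$\sum_{t=0}^T\|e_t\|\le\frac{2S_k}{1-c\lambda^k}\mathcal R_T^{\rm PL}=2\Gamma_\ell\mathcal R_T^{\rm PL}.$$
Lemma 1 and $D\ge8\delta$ yield $\gamma\le2\Gamma_\ell(1+2D/\delta)\le5\Gamma_\ell D/\delta$.

(ii) Let $\epsilon=1/\Gamma_\ell$. Every trajectory of (5) satisfies
$$0\le v_{t-1}-x_t\le(1-\epsilon)\delta.\tag{9}$$
We claim that, under an eager RG and for $t\ge1$,
$$r_t\ge x_t+\delta\quad\Longrightarrow\quad v_t=x_t+\delta,\quad x_{t+1}=x_t+\epsilon\delta.\tag{10}$$
If $r_t=x_t+\delta$, the value of $v_t$ follows from (E1). Otherwise $v_t\le x_t+\delta<r_t$, and (9) gives $\bar\nu_t\ge x_t+\delta-v_{t-1}$. The second condition in (E2) forces $v_t\ge v_{t-1}$, and the first then forces $v_t=x_t+\delta$. The value of $x_{t+1}$ follows from $\phi(1)=1-\epsilon$.

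Let $k^*=\lceil D/(4\epsilon\delta)\rceil$. Since $D\ge8\delta$,
$$2\delta+(k-1)\epsilon\delta\le D/2\qquad\text{for }1\le k\le k^*.\tag{11}$$
Apply the *step reference* $r_0=0$, $r_t=D$ for $t\ge1$. Then $x_1=0$, and (10) and (11) give $x_k\le v_k\le D/2$ for $1\le k\le k^*$. Each of these times contributes at least $D$ to $J_{k^*}$, while $\mathcal R_{k^*}^{\rm PL}=D$. Thus $\gamma\ge k^*$. ∎

### D Proof of Proposition 1

Let $\epsilon=1/\Gamma_\ell$. All summands of $\mathcal R_T$ are nonnegative for the costs (6). We choose $\eta_t$ after observing $r_t$ and $v_t$. Since the closed loop is deterministic, this defines a fixed cost sequence. Note that $r_1=v_1=x_1=x_2=0$.

(i) Start a cycle at a time $t$ with $v_t\le\delta$, first at $t=1$, and set $\eta_t=\dots=\eta_{t+k^*}=D$. For $1\le k\le k^*$,
$$r_{t+k}\ge D(1-\kappa^k)\ge\tfrac D2\min\{1,k(1-\kappa)\}\ge\min\{D/2,2k\delta\}\ge2\delta+(k-1)\epsilon\delta.$$
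By (9), $x_{t+1}\le\delta$. Induction with (10) and (11) gives $v_{t+k}=x_{t+1}+\delta+(k-1)\epsilon\delta\le D/2$. Each of these $k^*$ times costs at least $D/16$.

Then set the minimizer to $0$ for at least one step, and keep it there until the applied reference is at most $\delta$. This takes finite time. Indeed, eventually $r_j\le\delta$. If also $v_{j-1},v_j>\delta$, then (E2) applies with $\bar\nu_j\ge\epsilon\delta$ by (9), so $v_j\le v_{j-1}-\epsilon\delta$.

Each cycle adds $2D$ to $P_T$ and at least $k^*D/16\ge\Gamma_\ell D^2/(64\delta)$ to $\mathcal R_T$. Repeating it proves (i).

(ii) Choose $s,s'\in\{\delta b^j:j\ge0\}$ such that $s'$ is at most the margin of the new safe set and $2s/(1-\kappa)\le\epsilon s'$. Set
$$\eta_1=\frac s{1-\kappa},\qquad\eta_t=r_t+\frac{\epsilon s}{1-\kappa}\quad(t\ge2).$$
The assumption on the algorithm gives
$$s\le r_2\le\frac{2s}{1-\kappa},\qquad \epsilon s\le r_{t+1}-r_t\le\frac{2\epsilon s}{1-\kappa}\quad(t\ge2).$$
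Let $T$ be the first time with $r_T\ge D/2$. Up to this time, $\eta_t\le D/2+2\delta\le D$.

We claim that $y_t=r_t-x_t\in[s,s']$ for $2\le t\le T$. This holds for $t=2$. If it holds at time $t$, then $r_t$ is safe and $v_t=r_t$ by (E1). Hence $y_{t+1}=\delta\phi(y_t/\delta)+r_{t+1}-r_t$. By Lemma 2, the first term lies in $[(1-\epsilon)s,(1-\epsilon)s']$, and the increment of $r$ lies in $[\epsilon s,\epsilon s']$. This proves the claim.

Consequently,
$$\mathcal R_T\ge(T-2)\frac s2\ge\frac{1-\kappa}{4\epsilon}\Big(\frac D2-r_2\Big).$$
Since $\eta_t$ increases for $t\ge2$, we have $D/2\le P_T\le D/2+O(s)$. Taking $s$ small proves the bound. Gradient descent with step size $2D(1-\kappa)$ has $r_{t+1}-r_t=\epsilon s$ exactly, which removes the factor $1-\kappa$. ∎

### E Proof of Theorem 2

Let $\beta_j=\min\{\ell^j,c\lambda^j\}$ and $M=\min\{k:c\lambda^k\le1/2\}$. We first show that $M\le2\Gamma_1$. Let $k$ attain the minimum in $\Gamma_1$, and put $q=c\lambda^k$ and $j=\lceil1/(1-q)\rceil\le2/(1-q)$. Then $c\lambda^{jk}\le q^j\le1/2$, so $M\le jk\le2\Gamma_1$.

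(i) Call $s$ an *update* if [S2] is executed at time $s$. Time $0$ counts as an update with $\alpha_0=0$. At an update, $\|e_s\|\le2\alpha_s\le\delta$, so $(x_s,v_s)\in\mathcal O$. Invariance of $\mathcal O$ gives constraint satisfaction between updates. Until the next update, $\|e_{s+j}\|\le\beta_j\|e_s\|$. Lemma 1 therefore yields
$$\sum_{t=0}^T\|e_t\|\le2G\,\mathcal R_T^{\rm PL}.$$
To bound $d_t$, let $s\le t$ be the most recent update.

*Case 1: $t-s\ge M$.* Then $\|e_t\|\le\delta/2$. Since $t$ is not an update, $\min\{d_t,\delta/2\}<\|e_t\|$. Hence $d_t\le\|e_t\|$.

*Case 2: $t-s<M$.* Either $d_s=0$ or $\alpha_s=\delta/2$, so $d_s\le2D\alpha_s/\delta$. Hence
$$d_t\le\frac{2D}\delta\alpha_s+\sum_{i=s+1}^t\|r_i-r_{i-1}\|.$$
Each $\alpha_s$ and each increment of $r$ appears in this bound for at most $M$ values of $t$.

Together, the two cases give $\sum_td_t\le(2G+M+2MD/\delta)\mathcal R_T^{\rm PL}$. By (7),
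$$\gamma\le6G+2M+4MD/\delta\le9(G+\Gamma_1D/\delta).$$

(ii) We apply the step reference to two systems and allow any admissible input sequence.

The first system is (5) with $\phi$ replaced by $\phi_1$. It belongs to $\mathcal P$ by Lemma 2. With $\epsilon=1/\Gamma_1$, we have $\phi_1(y)\ge y-\epsilon$ for $y\le1$. Thus all admissible inputs satisfy $x_{t+1}\le x_t+\epsilon\delta$ and $v_t\le x_t+\delta$. The argument following (11) gives $\gamma\ge\Gamma_1D/(4\delta)$.

Next, let $K$ be the first maximizer of $\beta_j$. Then $\beta_j=\ell^j$ for $j<K$ and $\beta_j=c\lambda^j$ for $j>K$. Summing the two geometric series gives $G\le4\beta_K/(1-\lambda)$. If $\beta_K<2$, then $G\le8\Gamma_1\le\Gamma_1D/\delta$ by (4), and the first system suffices.

Otherwise, $K\ge1$ and $c\ge2$. Let $u_0,\dots,u_K$ be the standard basis of $\mathbb R^{K+1}$, let $a=\beta_K/(2\ell^{K-1})\le\ell/2$, and define
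$$Au_0=\lambda u_0+au_1,\qquad Au_j=\ell u_{j+1}\ \ (1\le j<K),\qquad Au_K=0.$$
The second system has $h(v)=vu_0$, $f(x,v)=h(v)+A(x-h(v))$ and $\mathcal Z=\mathcal O=\mathbb R^{K+1}\times[0,D]$.

The columns of $A^t$ have disjoint supports, so $\|A^t\|$ is the largest column norm. For $j\ge1$, the vector $A^tu_j$ either vanishes or has norm $\ell^t$ with $t<K$, and then $\ell^t\le c\lambda^t$. Since $a\ell^{j-1}\lambda^{-j}\le2^{j-K}c/2$ for $j\le K$,
$$\|A^tu_0\|^2\le\lambda^{2t}\Big(1+\sum_{j=1}^K(a\ell^{j-1}\lambda^{-j})^2\Big)\le\lambda^{2t}\Big(1+\frac{c^2}3\Big)\le c^2\lambda^{2t}.$$
Also, $\|A\|\le\ell$ and $\|(I-A)u_0\|\le\ell$. Hence this system belongs to $\mathcal P$.

With superscripts denoting coordinates, its trajectories satisfy
$$x^{0}_{t+1}-x^{0}_t=-(1-\lambda)e^{0}_t,\qquad x^{K}_{t+K}=\tfrac12\beta_Ke^{0}_t.$$
If $J_\infty$ is finite, then $x^0_t\to D$, so $\sum_t|e^0_t|\ge D/(1-\lambda)$. In any case,
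$$J_\infty\ge\frac{\beta_KD}{2(1-\lambda)}\ge\frac{GD}8.$$
One of the two systems therefore has $\gamma\ge\max\{G/8,\Gamma_1D/(4\delta)\}\ge(G+\Gamma_1D/\delta)/12$. ∎

### F Proof of Lemma 3

The deviation $y_j$ of any orbit of $F$ from $x_j$ satisfies $\|y_{j+1}\|\le\ell\|y_j\|+W$. Since $\ell\ge2$,
$$\|y_{j+i}\|\le\ell^i(\|y_j\|+W).\tag{12}$$
For $g=0$, this proves the lemma with $s=0$ and $\tilde x=x_0$. For $g\ge1$, define
$$m=n+\lceil\sqrt{2n}\rceil,\qquad H=mg,\qquad K=\ell^{gn/(m-n)},\qquad\mu=\ell^{-g}/K.$$
Then $\mu^{-n/m}=K$. Since $m+2+2n/(m-n)\le n_*$, we also have
$$H\le N,\qquad K^2\ell^HW\le\ell^{-g}.\tag{13}$$

Let $A_j$ be the Jacobian of $F$ at $x_j$. Set $\Pi_H=I$, $\Pi_j=\Pi_{j+1}A_j/\ell$ and $Q_j=\Pi_j\Pi_j^\top+\mu^2I$. Because $\|A_j\|\le\ell$,
$$\mu^2I\preceq Q_0\preceq\dots\preceq Q_H\preceq2I.$$
Hence some $s\in\{0,g,\dots,H-g\}$ satisfies $\det Q_{s+g}/\det Q_s\le(2/\mu^2)^{n/m}\le2K^2$. All eigenvalues of $Q_s^{-1}Q_{s+g}$ are at least one, so each is at most $2K^2$. Thus $Q_s^{-1}\preceq2K^2Q_{s+g}^{-1}$.

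We now choose the initial deviation so that it nearly cancels the first $g$ perturbations. Let
$$\xi=\sum_{j=s}^{s+g-1}\ell^{s-j-1}\Pi_{j+1}w_j,\qquad y_s=\Pi_s^\top Q_s^{-1}\xi.$$
Each $\Pi_{j+1}$ in this sum equals $\Pi_{s+g}$ times a matrix of norm at most one. So $\xi=\Pi_{s+g}\xi'$ with $\|\xi'\|\le W$, which implies $\xi^\top Q_{s+g}^{-1}\xi\le W^2$. Using $\xi-\Pi_sy_s=\mu^2Q_s^{-1}\xi$, we get
$$\|y_s\|^2+\mu^{-2}\|\xi-\Pi_sy_s\|^2=\xi^\top Q_s^{-1}\xi\le2K^2W^2.$$
In particular, $\|y_s\|\le2KW$ and $\|\xi-\Pi_sy_s\|\le2\ell^{-g}W$.

Let $\tilde x=x_s+y_s$ and $y_j=F^{j-s}(\tilde x)-x_j$. By (12), $\|y_j\|\le3K\ell^{j-s}W$. Taylor's theorem gives $y_{j+1}=A_jy_j-w_j+q_j$ with $\|q_j\|\le\frac B2\|y_j\|^2$. Therefore
$$\ell^{s-H}y_H=(\Pi_sy_s-\xi)-\sum_{j=s+g}^{H-1}\ell^{s-j-1}\Pi_{j+1}w_j+\sum_{j=s}^{H-1}\ell^{s-j-1}\Pi_{j+1}q_j.$$
The three terms have norms at most $2\ell^{-g}W$, $\ell^{-g}W$ and $5BK^2\ell^HW^2$. By (13), $\|y_H\|\le(3+5B)\ell^{H-s-g}W$. Applying (12) from time $H$ to time $s+N$, and using $H-s-g\ge0$, completes the proof. ∎

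### G Proof of Theorem 3

(i) Let $m=n-1$, and fix $a\in(2,\ell)$ and $\tau\in(0,1/(4m))$. The construction depends on a large integer $p$, and constants in $O(\cdot)$ are independent of $p$. One coordinate serves as a clock. Each of the other $m$ coordinates is repelled from the value $1$, except in a short phase of the clock, in which it is reset to a value below $1$.

*Step 1: The clock.* Choose $R>2$ and a compactly supported $C^\infty$ function $q$ with $|q'|\le a$ such that
$$q(s)=s\ \text{on }[-\tau,1],\quad q(s)>s\ \text{on }(1,R+1],\quad q(R)\ge2R+6,\quad q=0\ \text{on }[2R+5,\infty).$$
Since $a>2$, this is possible for large $R$. Let $q$ rise with slope $a$ on $[2,R+1]$ and fall with slope $-a$ after $R+2$, and round the corners.

Choose $\omega\in(0,R/p]$ such that the orbit of $0$ under $q+\omega$ increases to $R$ in exactly $p$ steps. Such an $\omega$ exists by the intermediate value theorem, applied to the $p$-th iterate after continuing $q$ beyond $R$ with slope one. From $R$, the orbit moves into $[2R+6,\infty)$ and then returns to $\omega$. Hence it stays in
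$$\mathcal C=[0,R]\cup[2R+6,\infty)\ \subset\ \mathcal A=[-\tau,R+1]\cup[2R+5,\infty).$$

Any orbit of $q+\omega$ advances by exactly $\omega$ on $[-\tau,1]$, by at least $\omega$ on $[1,1+\tau]$, and by at least a positive constant on $[1+\tau,R+1]$. From $[2R+5,\infty)$ it returns to $\omega$. While an orbit stays in $\mathcal A$, it thus sweeps $[0,1]$ repeatedly at speed $\omega$, and spends at most $\tau/\omega+O(1)$ consecutive steps outside $[0,1]$. In particular,
$$1/\omega\le p\le(1+\tau)/\omega+O(1).\tag{14}$$
Set $k=\lfloor(1-2\tau)/\omega\rfloor$ and $\epsilon=a^{-k}$.

*Step 2: The system.* Fix the following $C^\infty$ functions with values in $[0,1]$ and bounded derivatives.

- For $1\le i\le m$, $\chi_i(s)$ equals $1$ near $(i-\frac12)/m$ and vanishes at distance at least $\tau/2$ from this point.
- $\chi_0(s)$ equals $1$ on $\mathcal C$ and vanishes outside $\mathcal A$.
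- For $y\in\mathbb R^m$, $\Theta(y)$ equals $1$ if $\min_iy_i\ge3/4$ and vanishes if $\min_iy_i\le1/2$.

For a small $\varrho>0$, let $\sigma=\varrho^2$. Let $\psi$ be a convex $C^\infty$ function with $\psi(u)=[u]_+$ for $|u|\ge\sigma$. Writing $s=z/\varrho$ and $u_i=1-y_i$, define $\varphi(y,z)=(y^+,z^+)$ by
$$\begin{aligned}
\Psi_i&=\chi_i(s)\,\psi(u_i-\sigma)+(1-\chi_i(s))\big(\psi(u_i+\sigma)-\sigma\big),\\
y_i^+&=\psi\Big(1-\epsilon-a\Psi_i-(a+4)\sigma\big(1-\Theta(y)\chi_0(s)\big)\Big),\\
z^+&=\varrho\,\Theta(y)\,(q(s)+\omega).
\end{aligned}$$
Both $\psi(u-\sigma)$ and $\psi(u+\sigma)-\sigma$ lie between $[u]_+-\sigma$ and $[u]_+$. The first is always nonnegative, and the second equals $u$ for $u\ge0$.

Let $\mathcal V=[0,8\sqrt m]$, $h(v)=(v\mathbf 1/\sqrt m,0)$ and $f(x,v)=h(v)-\varphi(h(v)-x)$. Let $\mathcal Z=\mathcal O$ consist of the pairs with $v\in\mathcal V$ and $h(v)-x\in[-1,1]^n$.

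The Jacobian of $\varphi$ is a diagonal matrix plus a matrix of norm $O(\varrho+\sigma/\varrho)=O(\varrho)$. The diagonal entries lie in $[0,a]$ for $y$ and in $[-a,a]$ for $z$. Fix $\varrho$ so small that Assumption 1 holds, $\sigma\le1/16$ and $|z^+|\le1$. All derivatives of $\varphi$ are then bounded independently of $p$.

Since $u_i\ge0$ implies $0\le y_i^+\le1$, Assumption 3 holds with $\delta=1$. Finally, $\varphi$ is uniformly bounded and vanishes on the ball of radius $1/4$. This gives an overshoot bound independent of $p$.

*Step 3: The deadbeat time.* Call $(y,z)$ *critical* if $u_i<4\sigma$ for all $i$. We use two observations.

- (a) If $u_i\ge4\sigma$, then $a\Psi_i\ge u_i+2\sigma$, and hence $0\le y_i^+\le[y_i-\sigma]_+$.
- (b) If $\Theta(y)\chi_0(s)=0$, then $u_i^+\ge4\sigma$ for all $i$, because $\Psi_i\ge-\sigma$.

From a noncritical point, some $y_i$ reaches $0$ in $O(1)$ steps and stays there, by (a). From then on $\Theta=0$, so (a) and (b) bring the whole orbit to the origin in $O(1)$ further steps.

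Now consider an orbit that is critical at times $0,\dots,J$. Then $\Theta=1$, so the clock follows $q+\omega$. By (b), the clock lies in $\mathcal A$ before time $J$. The outer function $\psi$ acts as the identity, so
$$u_i^+\ge\epsilon+a\Psi_i.$$
For large $p$, Step 1 shows that $\chi_i(s)=1$ for some $i\ge1$ within $(1/m+\tau)/\omega+O(1)$ steps. From the next step on, $u_i\ge\epsilon$. Within $\tau/\omega+O(1)$ further steps, the clock begins a run of at least $(1-\tau)/\omega-O(1)\ge k$ steps with $\chi_i=0$. During this run $u_i^+\ge au_i$, so $k$ such steps would give $u_i\ge1$.

It follows that
$$J\le(1/m+2\tau)/\omega+k+O(1)\le(1+1/m)\,p+O(1).$$
For a suitable $p=(1-1/n)N-O(1)$, the system is therefore $(B,N)$-smooth, with $B$ independent of $N$.

*Step 4: The governed system.* Apply a step of the reference from $0$ to $8\sqrt m$. Suppose that the first $m$ coordinates of $x_t$ all equal $\xi_t/\sqrt m$, and that $0\le v_{t-1}-\xi_t\le\sqrt m$. The safe references are then those with $|v-\xi_t|\le\sqrt m$. As in (10), an eager RG selects $v_t=\xi_t+\sqrt m$, i.e., $y=\mathbf 1$, as long as this value does not exceed $r_t$.

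At $t=1$, this gives $y=\mathbf 1$ and $s=0$. For $y=\mathbf 1$ and $s\in\mathcal C$, we have $y^+=(1-\epsilon)\mathbf 1$ and $s^+=q(s)+\omega$. By induction, the clock follows the orbit of $0$ and
$$v_t=\sqrt m\,\big(1+(t-1)\epsilon\big)\le2\sqrt m\qquad\text{for }1\le t\le\lceil1/\epsilon\rceil.$$
Each of these times contributes at least $8\sqrt m$ to (3), so $\gamma\ge a^k$. By (14),
$$k\ge\frac{1-2\tau}{1+\tau}\Big(1-\frac1n\Big)N-O(1).$$
Choosing $a$ close to $\ell$ and $\tau$ small proves (i).

(ii) Extend the trajectory to negative times by the initial equilibrium. Fix $t$, let $g$ be as in Lemma 3, and put
$$t_0=t-(2N-g),\qquad F=f(\cdot,v_{t_0}),\qquad W=\ell\sum_{i=t_0+1}^t\alpha_i.$$
On $[t_0,t]$, the state follows $F$ with perturbations of norm at most $W$.

If $W>\ell^{g-N}$, then $\|e_t\|\le B\le B\ell^{N-g}W$. Otherwise, Lemma 3 and $F^N\equiv h(v_{t_0})$ give a time $t_1\in[t-(N-g),t]$ with
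$$\|x_{t_1}-h(v_{t_0})\|\le(4+5B)\ell^{N-g}W.$$
Compare $x_t$ with $F^{t-t_1}(x_{t_1})$. The overshoot bound, (12) and $\|h(v_t)-h(v_{t_0})\|\le W$ give
$$\|e_t\|\le\big(B(4+5B)+2\big)\ell^{N-g}W.$$
This bound thus holds in both cases. When we sum it over $t$, each $\alpha_i$ appears at most $2N$ times. Lemma 1 and $g\ge N/n_*-1$ conclude the proof. ∎
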